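\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb R}\def\C{\mathbb C}\def\one{\mathbf 1}
\def\la{\langle}\def\ra{\rangle}\def\qed{\hfill$\Box$\medskip}
\def\pf#1{\smallskip\noindent\textbf{#1}\ }

\begin{document}

\centerline{\Large\bf Identifying a Multitype Continuous-state Branching Process}
\smallskip
\centerline{\Large\bf with Immigration from the Histogram of One Type}
\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\narrower\noindent\textit{Abstract:} We consider a stationary multitype continuous-state branching diffusion with immigration of which only one type is observed. For any number of types, and for all parameters outside a proper algebraic subset, we prove that the one-dimensional stationary law of that type determines the minimal number of types and all the coefficients, up to the labels and units of the hidden types and the unit of time. With two types there is no exceptional parameter, as long as the hidden type acts on the observed one. We obtain strongly consistent and asymptotically normal estimators from cross-sectional or unordered low frequency observations.\par}

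\section{Introduction}

Multitype branching models describe structured populations in biology and systems of interest rates in finance. In both fields it is common that some types cannot be observed. Continuous-state branching processes go back to Ji\v{r}ina (1958), their two-type version to Watanabe (1969), and the processes with immigration (CBI-processes) to Kawazu and Watanabe (1971). We study the CBI-diffusion with types $0,1,\dots,d$ given by
\begin{equation}\label{sde}
dX_i(t)=\Big(A_i-\sum_{j=0}^dB_{ij}X_j(t)\Big)dt+\sigma_i\sqrt{X_i(t)}\,dW_i(t).
\end{equation}
Here the $W_i$ are independent Brownian motions, $A_i>0$, $\sigma_i>0$, $B_{ij}\le0$ for $i\neq j$, and the eigenvalues of $B$ have positive real parts. For $d=0$ this is the model of Cox et al.\ (1985). For $d=1$ it is the model of Xu (2013), who estimated its parameters from low frequency observations of both coordinates. In one of his examples the coordinates are the interest rates of a weak currency and of a strong currency that influences it. Suppose that only the first rate is recorded, and that we keep only its histogram. What can still be learned about the system?

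For fully observed CBI-processes, least squares estimators were studied by Overbeck and Ryd\'en (1997), Li and Ma (2015) and Barczy et al.\ (2015), among others. Work on hidden coordinates uses the evolution of the observations in time. Collin-Dufresne et al.\ (2008) identify affine models through the yield curve and its quadratic covariations. Browning et al.\ (2025) treat linear and certain two-dimensional nonlinear equations through their moment equations. Baldassarri et al.\ (2026) identify a branching model with two age groups from the time series of its total size. A second line of work recovers dynamics from the stationary law; see Dettling et al.\ (2023) for Gaussian processes and Schwank and Drton (2026) for a nonparametric result. The closest result known to us is that of Recke and Hansen (2026): the drift of a non-Gaussian Ornstein--Uhlenbeck process with a connected graph is generically identified, up to scale, by its stationary cumulants. These results on stationary laws use the joint law of \emph{all} coordinates.

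In this work we show that for (\ref{sde}) the marginal law of \emph{one} coordinate is enough. Generically it determines the number of hidden types and all $(d+1)(d+2)$ parameters that remain after units are fixed, including the interactions among the hidden types. For comparison, one coordinate of a Gaussian system has a marginal law with two parameters. Even the mean and the entire autocovariance function of $X_0$ carry at most $2d+3$ parameters.

The proof examines the Laplace transform of $X_0$ at large arguments $u$. We show that $1/u$ and $\log u$ can be treated there as independent variables. Equality of two marginal laws then gives polynomial relations along a transcendental curve. This curve is generically contained in no algebraic hypersurface, so the relations become identities in $d$ variables. Three classical ideas enter: logarithmic expansions at movable poles (Hille, 1976); uniqueness in a sector wider than a half-plane, in the spirit of Carlson's theorem and of Ilyashenko (1991); and Prony's recovery of an atomic measure from its power sums.

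Section~2 fixes the units and describes the stationary law. Section~3 states the identifiability theorems, and Section~4 gives the estimators and their asymptotics. The proofs are collected in Section~5.

\section{Multitype CBI-processes and their stationary laws}

Products and quotients of vectors are taken coordinatewise, $\one$ is the vector of ones, and $e_0=(1,0,\dots,0)^{\rm T}$. Type $0$ is observed and types $1,\dots,d$ are hidden.

The stationary law of $X_0$ is unchanged if we alter the unit of time or rescale or relabel the hidden types. We therefore pass to the processes $(\sigma_0^2/\sigma_i^2)X_i(2t/\sigma_0^2)$. They solve the equation in \emph{standard form}
$$
dX_i=\Big(a_i+\sum_jM_{ji}X_j\Big)dt+\sqrt{2X_i}\,dW_i,\qquad
a_i=\frac{2A_i}{\sigma_i^2},\quad M_{ji}=-\frac{2B_{ij}\sigma_j^2}{\sigma_0^2\sigma_i^2}.
$$
Let $\Theta_d$ be the set of all such $\theta=(a,M)$. Thus $a>0$, the off-diagonal entries of $M$ are nonnegative, and its eigenvalues have negative real parts. We say that $j$ \emph{feeds} $i\ne j$ if $M_{ji}>0$, and we write
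$$
a=\begin{pmatrix}a_0\\ \alpha\end{pmatrix},\qquad
M=\begin{pmatrix}k&c^{\rm T}\\ b&H\end{pmatrix},\qquad \alpha,b,c\in\R^d .
$$

Let $v_t(\lambda)$ be the solution of the Riccati equation
\begin{equation}\label{ric}
\dot v=Mv-v^2,\qquad v_0(\lambda)=\lambda .
\end{equation}
For $\lambda\ge0$ we have $0\le v_t(\lambda)\le e^{tM}\lambda$. The transition laws converge to a unique stationary law, whose Laplace transform is $e^{-G}$, where
$$
G(\lambda)=\int_0^\infty\la a,v_t(\lambda)\ra\,dt ;
$$
see Xu (2013, Theorem~2.2) for two types and Jin et al.\ (2020) in general. Since $0$ is an exponentially stable equilibrium of (\ref{ric}), $G$ is holomorphic near $\R_+^{d+1}$. Let $\pi_\theta$ be the stationary law of $X_0$. Its Laplace transform is $e^{-g}$ with $g(u)=G(ue_0)$.

\begin{proposition}\label{mom}
The moments of $\pi_\theta$ are rational functions of $\theta$ without poles on $\Theta_d$. For every $D$ there is $N=N(D)$ such that, for models with at most $D$ hidden types, equality of the first $N$ moments implies equality of the laws $\pi_\theta$.
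\end{proposition}

\section{Identifiability from one type}

Let $E$ be a set of off-diagonal positions that contains $(j,0)$ for every $j\ge1$. Let $\Theta_{d,E}$ consist of those $\theta\in\Theta_d$ whose matrix $M$ is positive on $E$ and zero at the other off-diagonal positions. It is an open subset of a linear space. When $E$ contains every off-diagonal position, it is the interior of $\Theta_d$. A property holds for \emph{generic} $\theta$ if it holds outside the zero set of a nonzero polynomial on that linear space.

\begin{theorem}\label{main}
Let $d\ge1$. For generic $\theta\in\Theta_{d,E}$ the following holds. If $\tilde d\le d$, $\tilde\theta\in\Theta_{\tilde d}$ and $\pi_{\tilde\theta}=\pi_\theta$, then $\tilde d=d$ and $\tilde\theta=\theta$ up to a relabelling of the hidden types.
\end{theorem}

The competitor $\tilde\theta$ need not be generic and may have any interaction graph. For the two-type model no genericity is needed.

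\begin{theorem}\label{two}
If $d=1$, the conclusion of Theorem~\ref{main} holds for every $\theta\in\Theta_1$ with $b>0$. That is, when $B_{01}\ne0$, the stationary law of $X_0$ determines
$$
\frac{A_0}{\sigma_0^2},\quad\frac{A_1}{\sigma_1^2},\quad\frac{B_{00}}{\sigma_0^2},\quad\frac{B_{11}}{\sigma_0^2},\quad\frac{B_{01}\sigma_1^2}{\sigma_0^4},\quad\frac{B_{10}}{\sigma_1^2}.
$$
\end{theorem}

\begin{remark}\rm
Suppose that $M_{1i}=M_{2i}$ for $i\notin\{1,2\}$ and $M_{11}+M_{12}=M_{21}+M_{22}$. Then types $1$ and $2$ can be merged without changing $\pi_\theta$. So an exceptional set is unavoidable for $d\ge2$. Conversely any hidden type can be split in this way, so only the minimal number of types can be identified. We do not describe the exceptional set explicitly, nor do we classify the larger models with the same marginal. Theorem~\ref{main} also leaves open the null set of parameters for which some hidden type feeds type $0$ only indirectly.
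\end{remark}

One of our lemmas also settles the easier case in which the joint law is known.

\begin{proposition}\label{joint}
If $B$ is irreducible, the joint stationary law of $(X_0,\dots,X_d)$ determines $(A,B,\sigma_0^2,\dots,\sigma_d^2)$ up to a common positive factor.
\end{proposition}

\section{Consistency and asymptotic normality}

Let $Y_1,\dots,Y_n$ be either independent variables with law $\pi_\theta$, or the observations $Y_l=X_0(l\Delta)$ of a stationary solution of (\ref{sde}). Fix an upper bound $D$ for $d$ and let $N=N(D)$. Denote by $\mu(\theta)\in\R^N$ the first $N$ moments of $\pi_\theta$ and by $\hat\mu_n$ the corresponding sample moments. To fix the labels, put $\Theta_d^*=\{\theta\in\Theta_d:\alpha_1\ge\dots\ge\alpha_d\}$. Using the Euclidean distance, define
$$
\hat d_n=\min\{d'\le D:{\rm dist}(\hat\mu_n,\mu(\Theta_{d'}^*))\le n^{-1/3}\},\qquad
\hat\theta_n\in\mathop{\rm argmin}_{\vartheta\in\Theta^*_{\hat d_n}}\|\hat\mu_n-\mu(\vartheta)\| .
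$$
When these do not exist they are defined arbitrarily. They use neither $\Delta$ nor the order of the observations.

\begin{theorem}\label{est}
Let $1\le d\le D$. For generic $\theta\in\Theta_d^*$, almost surely $\hat d_n=d$ for all large $n$ and $\hat\theta_n\to\theta$. The matrix $J=\partial\mu/\partial\theta$ has full column rank, and
$$
\sqrt n(\hat\theta_n-\theta)\overset{\rm d}\longrightarrow\mathcal N\big(0,(J^{\rm T}J)^{-1}J^{\rm T}\Omega J(J^{\rm T}J)^{-1}\big),
$$
where $\Omega=\lim_n n\,{\rm Cov}(\hat\mu_n)$.
\end{theorem}

If the order and $\Delta$ are known, the unit of time can be recovered too. Let $C_\theta(t)$ be the autocovariance of $X_0$ in the standard form and $\hat C_l$ the sample autocovariance of the data at lag $l$. Let $\hat\tau_n$ minimize $\sum_{l=1}^{2\hat d_n+2}(\hat C_l-C_{\hat\theta_n}(l\tau))^2$ over $\tau>0$, and put $\hat\sigma_{0,n}^2=2\hat\tau_n/\Delta$.

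\begin{corollary}\label{time}
For generic $\theta\in\Theta_d^*$ and every $\Delta>0$, the estimator $(\hat\theta_n,\hat\sigma_{0,n}^2)$ is strongly consistent and asymptotically normal at rate $\sqrt n$.
\end{corollary}

Our argument gives no explicit value of $N(D)$, and we make no claim of efficiency.

\section{Proofs}

Below $|\cdot|$ is the maximum norm, logarithms are principal, and $C$ denotes constants that may change from line to line.

\pf{Proof of Proposition~\ref{mom}}
We have $\la M\lambda-\lambda^2,\nabla G\ra=-\la a,\lambda\ra$. This determines the homogeneous Taylor terms of $G$ recursively. Indeed, on forms of degree $n$ the eigenvalues of the operator $\la M\lambda,\nabla\ra$ are sums of $n$ eigenvalues of $M$, hence nonzero. Cramer's rule gives the first assertion. Now clear denominators in the equations stating that the $n$th moments of $\pi_\theta$ and $\pi_{\tilde\theta}$ agree. By Hilbert's basis theorem finitely many of them imply the rest. The moments determine the law because $g$ is analytic at $0$.\qed

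\subsection{Behaviour at infinity}

Call a hidden type \emph{visible} if a chain of types, each feeding the next, leads from it to type $0$. The coordinates of $v_t(ue_0)$ at invisible types vanish identically, so these types can be deleted without changing $g$.

\begin{lemma}\label{growth}
Suppose all hidden types are visible. Then, as $u\to\infty$,
$$
g(u)=a_0\log u+\Big(\sum_{j:\,b_j>0}\alpha_j\Big)\log\log u+R(u),\qquad R(u)=O(\log\log\log u).
$$
Moreover, $R$ stays bounded if and only if $b_j>0$ for all $j$.
\end{lemma}

\pf{Proof}
Write $v_j(t)$ for the coordinates of $v_t(ue_0)$. Let $m_0,m_1,m_2$ be their maxima over all types, over the hidden types, and over the hidden types with $b_j=0$. Since $\dot m_0\le Cm_0-m_0^2$, we have $m_0\le1/t+C$. In particular the times $t\ge1$ contribute $O(1)$ to $g$. On $[0,1]$, Gronwall's inequality gives
$$
m_0\le Cu,\qquad m_1\le C\int_0^1m_0\,dt,\qquad m_2\le C\int_0^1m_1\,dt .
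$$
For $h\geq1$ we have $\int_0^1\min(h,1/t+C)\,dt\le\log h+O(1)$. So the integrals of $m_0,m_1,m_2$ over $[0,1]$ are at most $\log u$, $\log\log u$ and $\log\log\log u$, up to additive constants.

For lower bounds put $\psi_j(t)=\exp\int_0^tv_j$. For $i\neq j$ we have $\psi_j''=(Mv)_j\psi_j\ge M_{jj}\psi_j'+M_{ji}v_i$. Hence $\psi_j'\ge(v_j(0)+M_{ji}\log\psi_i)/C$ on $[0,1]$. This gives $\psi_0(1/3)\ge u/C$, and then $\psi_j(2/3)\ge(\log u)/C$ if $b_j>0$. If $b$ has a zero entry, visibility provides a hidden type $l$ with $b_l=0$ that feeds such a $j$, and $\psi_l(1)\ge(\log\log u)/C$. Since $a>0$, the lemma follows.\qed

For $0<\kappa<1$ let $\mathcal C_\kappa=\{r\in\C^{d+1}:{\rm dist}(r_j,(-\infty,0])>\kappa|r|\mbox{ for all }j\}$.

\begin{lemma}\label{outer}
The function $r\mapsto G(1/r)$ extends holomorphically from positive $r$ to all small $r\in\mathcal C_\kappa$. There are a constant $C_0$ and a linear form $\ell$ such that, as $r\to0$ in $\mathcal C_\kappa$,
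$$
G(1/r)=C_0-\sum_ja_j\log r_j-\sum_{i,j}a_jM_{ji}(r_j-r_i)\log r_i+\ell(r)+o(|r|).
$$
\end{lemma}

\pf{Proof}
In the variable $r=1/v$, equation (\ref{ric}) reads $\dot r=\one-\phi(r)$ with $\phi_j(r)=r_j^2\sum_iM_{ji}/r_i$. On each cone $\mathcal C_\kappa$ we have $|\phi|\le C|r|$ and $|D\phi|\le C$. If $r\in\mathcal C_\kappa$, the distance from $r_j+t$ to $(-\infty,0]$ is at least $\kappa(|r|+t)/3$. Hence there is a small $t_0$ such that, for $|r|,t\le t_0$, the solution starting at $r$ satisfies
$$
r(t)=r+t\one+O\big(t(|r|+t)\big),\qquad r(t)\in\mathcal C_{\kappa/8}.
$$
Two solutions starting within $\delta$ of $0$ differ by $O(\delta)$ at time $\sqrt\delta$. Afterwards both lie in the convex set $\{r':|r'-t\one|\le t/2\}$, on which $D\phi$ is bounded. So $r(t)$ converges, as $r\to0$, to a positive vector $\bar r(t)$. By the variational equation, $\partial r(t)/\partial r$ is bounded and converges too.

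For positive $r$ put
$$
\tilde G(r)=G(1/r)+\sum_ja_j\log r_j+\sum_{i,j}a_jM_{ji}(r_j-r_i)\log r_i .
$$
Differentiating along the flow gives $\tilde G(r)=\tilde G(r(t_0))+\int_0^{t_0}h(r(t))\,dt$, where
$$
h(r)=\sum_{i,j}a_jM_{ji}\big[1+(r_j-r_i)\phi_i(r)/r_i+(\phi_j(r)-\phi_i(r))\log r_i\big].
$$
Since $\tilde G$ is holomorphic near $\bar r(t_0)$, this formula provides the extension. Along the trajectories $h$ is bounded and $|Dh(r(t))|\le C(1+|\log t|)$. By dominated convergence, $\tilde G$ and $D\tilde G$ have limits at $0$. Integrating $D\tilde G$ along rays finishes the proof.\qed

\subsection{Solutions starting from a pole}

For $(\eta,w)\in\C\times\C^d$ let $F(U)=\eta MU-U^2$, and consider on $0<\tau\le1$ the equations
\begin{align*}
U_0(\tau)&=\frac{\eta k}2+\tau^{-2}\int_0^\tau r^2F_0(U(r))\,dr,\\
U_j(\tau)&=w_j+\eta b_j\log\tau+\int_0^\tau F_j(U(r))\,dr,\qquad j\ge1 .
\end{align*}
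For small $(\eta,w)$ the right side is a contraction on a small ball for the norm $\sup_\tau|U(\tau)|/(1+|\log\tau|)$. So there is a solution, holomorphic in $(\eta,w)$, which vanishes when $(\eta,w)=0$. The function $\Lambda(\tau)=e_0/\tau+U(\tau)$ satisfies $\Lambda'=\eta M\Lambda-\Lambda^2$.

Let $\eta>0$ and let $w$ be real. Then $V(t)=\Lambda(t/\eta)/\eta$ solves (\ref{ric}), and as $t\downarrow0$,
$$
V_0(t)=1/t+O(1),\qquad V_j(t)=\zeta_j+b_j\log t+o(1),\qquad\mbox{where }\zeta=w/\eta-b\log\eta .
$$
By uniqueness in the contraction argument, applied on a short interval, $V$ depends only on $\zeta$. If $V(t)\ge0$ for some $t$, define
$$
\Gamma(\zeta)=G(V(t))+a_0\log t+\int_0^t\big(\la a,V(r)\ra-a_0/r\big)dr .
$$
This does not depend on the choice of $t$. When $V(\eta)\ge0$ we obtain
\begin{equation}\label{Gam}
\Gamma(\zeta)=G(\Lambda(1)/\eta)+a_0\log\eta+I(\eta,w),\qquad I(\eta,w)=\int_0^1\la a,U(\tau)\ra\,d\tau .
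\end{equation}

In the rest of this subsection we assume $b>0$. For distinct hidden types $i,j$ put
\begin{equation}\label{inv}
\gamma_{ji}=\frac{H_{ji}}{b_j},\qquad \rho_i=\frac1{b_i}\Big(a_0c_i+\sum_{j\ne i}\alpha_jH_{ji}\Big).
\end{equation}

\begin{lemma}\label{rep}
There are holomorphic functions $x(s)=ms+m^*s^2+\cdots$ and $\chi(s)=\chi_1s+\chi_2s^2+\cdots$ near $s=0$, with real coefficients and with values in $\C^d$ and $\C$, such that for large $u$
\begin{equation}\label{g}
g(u)=a_0\log u+\Gamma\big(b(\one\log u+x(1/u))\big)+\chi(1/u).
\end{equation}
The Taylor coefficients of $bx(s)$ are polynomials in $M$. Moreover,
\begin{align}
m_j&=H_{jj}-k+2b_j+\sum_{i\ne j}\gamma_{ji}b_i,\qquad \chi_1=\la\alpha,b\ra-a_0k,\label{first}\\
4m_j^*&=\la c,b\ra+m_j(k-m_j)+b_j(b_j-m_j)+\sum_{i\ne j}\gamma_{ji}b_i(b_i-m_i-b_j+m_j),\label{secx}\\
4\chi_2&=a_0\la c,b\ra+2k\chi_1+\sum_j\alpha_jb_j(b_j-m_j).\label{secchi}
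\end{align}
\end{lemma}

\pf{Proof}
Put $w=\eta z$. Then $U(1)/\eta$ and $I$ are holomorphic in $(\eta,z)$ near $0$, and the coefficients of their expansions in $\eta$ are polynomials in $z$. Write $V(\eta)=(1/s,y)$. Since $s=\eta+O(\eta^2)$ and $y=z+O(\eta)$, we may use $(s,y)$ as coordinates in place of $(\eta,z)$. We get
$$
\zeta=y-b\log s+P(s,y),\qquad Q(s,y):=-a_0\log(\eta/s)-I,
$$
where $P=\sum_{n\ge1}p_n(y)s^n$ and $Q=\sum_{n\ge1}q_n(y)s^n$ are holomorphic and $p_n,q_n$ are polynomials. By (\ref{Gam}), formula (\ref{g}) holds with $x(s)=P(s,0)/b$ and $\chi(s)=Q(s,0)$.

Along $V$ the quantity $\zeta$ is constant and $dQ/dt=a_0\dot s/s-\la a,V\ra$. Put $f=Hy-y^2$, and let $\partial_b,\partial_f$ denote derivatives in $y$ in the directions $b,f$. Then
$$
s\frac d{dt}=\mathcal X:=s(1-ks-s^2\la c,y\ra)\partial_s+\partial_b+s\partial_f ,
$$
and therefore
$$
\mathcal XP=-s(kb+f)-s^2\la c,y\ra b,\qquad \mathcal XQ=-s(a_0k+\la\alpha,y\ra)-s^2a_0\la c,y\ra .
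$$
On polynomials, $n+\partial_b$ has the inverse $p\mapsto\int_0^\infty e^{-n\tau}p(y-\tau b)\,d\tau$. So these equations determine $p_n,q_n$ recursively, and $p_n$ is polynomial in $M$. The first step gives
$$
p_1=y^2-2by+2b^2+H(b-y)-kb,\qquad q_1=\la\alpha,b-y\ra-a_0k,
$$
and hence (\ref{first}). The second step reads
$$
(2+\partial_b)p_2=kp_1-\partial_fp_1-\la c,y\ra b,\qquad (2+\partial_b)q_2=kq_1+\la\alpha,f\ra-a_0\la c,y\ra .
$$
It gives
\begin{align*}
4p_2(0)&=\la c,b\ra b-2k^2b+3kHb+7kb^2-H(Hb+b^2)-4b\,(Hb)-5b^3,\\
4q_2(0)&=a_0\la c,b\ra-2a_0k^2+3k\la\alpha,b\ra-\la\alpha,Hb+b^2\ra .
\end{align*}
Substituting $Hb=b(m+k\one-2b)$ yields (\ref{secx}) and (\ref{secchi}).\qed

Let $\mathcal L$ be the span of the functions $1$ and $1/(1+\xi_j)$, $j=1,\dots,d$, and put
$$
\Psi(\xi)=\sum_{i=1}^d\log(1+\xi_i)\Big[\sum_{j\ne i}\frac{\alpha_j\gamma_{ji}}{1+\xi_j}-\frac{\rho_i}{1+\xi_i}\Big].
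$$

\begin{lemma}\label{inner}
There are $L_0,\xi_0>0$ such that
$$
\mathcal G(L,\xi)=\Gamma(Lb(\one+\xi))-\la\alpha,\one\ra\log L
$$
extends from real arguments to a bounded holomorphic function on $|L|>L_0$, $|\arg L|<3\pi/4$, $|\xi|<\xi_0$. There are a constant $C_1$ and $\ell_1,\ell_2\in\mathcal L$ such that, as $L\to+\infty$, uniformly in $\xi$,
\begin{equation}\label{exp}
\mathcal G(L,\xi)=C_1+\sum_j\alpha_j\log(1+\xi_j)+\frac{\Psi(\xi)+\ell_1(\xi)\log L+\ell_2(\xi)}L+o(1/L).
\end{equation}
\end{lemma}

\pf{Proof}
Fix a small $\epsilon>0$ and use (\ref{Gam}) with
\begin{equation}\label{choice}
\eta=\epsilon/L,\qquad w=\epsilon b(\one+\xi)+b\eta\log\eta .
\end{equation}
Put $\omega_0=0$ and $\omega_j=1/w_j$. At $\eta=0$ we have $\Lambda_j(\tau)=1/(\tau+\omega_j)$. Hence $r:=\eta/\Lambda(1)=\eta(\one+\omega)+O(\eta^2)$. For $\xi_0$ small and $L_0$ large, this point lies in a fixed cone $\mathcal C_\kappa$. Lemma~\ref{outer} now gives the bounded extension.

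For the expansion, first regard $\eta$ and $w$ as independent. At $\eta=0$, the derivative $Z=\partial_\eta\Lambda$ satisfies $Z'=M\Lambda-2\Lambda Z$, and so
$$
\Big(\frac{Z_j}{\Lambda_j}\Big)'+Z_j=\sum_{i\ge0}M_{ji}\frac{\tau+\omega_j}{\tau+\omega_i}.
$$
As $\tau\downarrow0$ we have $Z_j/\Lambda_j=M_{j0}\omega_j\log\tau+o(1)$. Integrate from $\tau$ to $1$ and let $\tau\downarrow0$. The logarithmic divergences cancel, and we obtain
\begin{align*}
I+\sum_{j\ge0}a_j\log\Lambda_j(1)={}&\sum_{j\ge1}a_j\log w_j+\eta\sum_{i,j\ge0}a_jM_{ji}\\
&+\eta\sum_{i\ge1,\,j\ge0}a_jM_{ji}(\omega_j-\omega_i)\log\frac{1+\omega_i}{\omega_i}+O(\eta^2).
\end{align*}
Insert this and Lemma~\ref{outer} in (\ref{Gam}). The terms in $\log(1+\omega_i)$ cancel, leaving
\begin{align*}
\Gamma={}&C_0+\sum_{j\ge1}a_j\log(w_j/\eta)-\eta\sum_{i\ge1,\,j\ge0}a_jM_{ji}(\omega_j-\omega_i)\log\omega_i\\
&+\eta\log\eta\;l_1(\omega)+\eta\,l_2(\omega)+o(\eta)
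\end{align*}
with affine functions $l_1,l_2$. Finally substitute (\ref{choice}). The shift $b\eta\log\eta$ contributes $\eta\log\eta\sum_j\alpha_jb_j\omega_j+o(\eta)$, which is of a form already present. Since $\eta\omega_j=1/(Lb_j(1+\xi_j))+o(\eta)$, we arrive at (\ref{exp}).\qed

We shall need the following density condition:
\begin{enumerate}
\item[(D)] no nonzero polynomial on $\C^d$ vanishes at $x(s)+t\one$ for all small $s,t$.
\end{enumerate}
It holds trivially when $d=1$.

\begin{lemma}\label{dense}
Condition {\rm(D)} holds for Lebesgue almost every $\theta\in\Theta_{d,E}$.
\end{lemma}

\pf{Proof}
Fix $n$. The monomials of degree at most $n$ are linearly independent on $\{x(s)+t\one\}$ if and only if some maximal minor of the matrix of their Taylor coefficients in $(s,t)$ is nonzero. These minors are polynomials in $M$ and $1/b$. So it suffices to verify (D) at one matrix with $b>0$ in the linear space spanned by the pattern $E$ and the diagonal. This matrix need not be stable, since the construction of $x$ did not use stability.

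Take $k=0$, $c=0$, $H=0$, and $\sqrt{b_1},\dots,\sqrt{b_d}$ linearly independent over $\mathbb Q$. Then $V_0=1/t$, and $V_j=\psi'/\psi$ with $t\psi''=b_j\psi$. Let $I_0,K_0$ be the modified Bessel functions and $\gamma_{\rm E}$ Euler's constant. The solution with $\psi(0)=1$ and parameter $\zeta_j$ has
$$
\psi'(t)=-2b_jK_0(2\sqrt{b_jt})+(\zeta_j-b_j\log b_j-2\gamma_{\rm E}b_j)\,I_0(2\sqrt{b_jt}).
$$
Solving $\psi'(s)=0$ for $\zeta_j=b_j(x_j(s)-\log s)$ gives
$$
x_j(s)=\log(b_js)+2\gamma_{\rm E}+2\beta_j(s),\qquad \beta_j(s)=\frac{K_0(2\sqrt{b_js})}{I_0(2\sqrt{b_js})}.
$$
A polynomial violating (D) vanishes, by analytic continuation, for all $s>0$ and real $t$. Taking $t=-\log s$ gives a nontrivial polynomial relation among the $\beta_j$. But $\beta_j(s)\sim\pi e^{-4\sqrt{b_js}}$ as $s\to\infty$, so distinct monomials in the $\beta_j$ decay at distinct rates. This is a contradiction.\qed

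\subsection{Comparison of two models}

A tilde marks the quantities belonging to a second model.

\begin{proposition}\label{key}
Let $\theta\in\Theta_d$, $d\ge1$, satisfy $b>0$ and {\rm(D)}, and let $\alpha_1,\dots,\alpha_d$ be distinct. If $\tilde d\le d$ and $\pi_{\tilde\theta}=\pi_\theta$, then $\tilde d=d$ and $\tilde b>0$. After a relabelling,
$$
\tilde a=a,\qquad\tilde x=x,\qquad\tilde\chi=\chi,\qquad\tilde\gamma=\gamma,\qquad\tilde\rho=\rho .
$$
\end{proposition}

\pf{Proof}
Delete the invisible types of $\tilde\theta$. Since we shall prove that $d$ hidden types remain, there were in fact none to delete. By Lemma~\ref{growth}, $\tilde a_0=a_0$, $\tilde b>0$ and $\la\tilde\alpha,\one\ra=\la\alpha,\one\ra$.

{\bf(1)} \emph{Separating $1/u$ from $\log u$.} For $L_1$ large, the function
$$
\mathcal E(s,L)=\mathcal G(L,x(s)/L)-\tilde{\mathcal G}(L,\tilde x(s)/L)+\chi(s)-\tilde\chi(s)
$$
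is bounded and holomorphic for $|s|<e^{-L_1}$ and $|\arg(L-L_1)|<2\pi/3$. By (\ref{g}), $\mathcal E(e^{-L},L)=0$ for large real $L$, hence whenever ${\rm Re}\,L>L_1$. So for fixed $s\ne0$ the function $\mathcal E(s,\cdot)$ vanishes at $-\log s+2\pi{\rm i}n$ for every integer $n$.

The map $L\mapsto(L-L_1)^{3/4}$ takes the sector onto the right half-plane. The images $z_n$ of these zeros satisfy ${\rm Re}\,z_n/(1+|z_n|^2)\asymp|n|^{-3/4}$, which is not summable. The zeros thus violate the Blaschke condition, and $\mathcal E\equiv0$.

Letting $L\to+\infty$ and using $\chi(0)=\tilde\chi(0)=0$, we find $\tilde C_1=C_1$ and $\tilde\chi=\chi$. For a small $s_0>0$ put
$$
\mathcal S=\{(x(s)+t\one,\ \tilde x(s)+t\one):s,t\in[-s_0,s_0]\},\qquad f_L(\xi,\tilde\xi)=\mathcal G(L,\xi)-\tilde{\mathcal G}(L,\tilde\xi).
$$
We have shown that $\Gamma(b(L\one+x(s)))=\tilde\Gamma(\tilde b(L\one+\tilde x(s)))$ for all large real $L$. Replacing $L$ by $L+t$ gives
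\begin{equation}\label{van}
f_L(z/L,\tilde z/L)=0\quad\mbox{for all }(z,\tilde z)\in\mathcal S\mbox{ and all large }L .
\end{equation}

{\bf(2)} \emph{Polynomial relations.} Let $h_{n,L}$ be the homogeneous Taylor term of degree $n$ of $f_L$. The $f_L$ are uniformly bounded on a fixed polydisc. So (\ref{van}) and Cauchy's estimates give
$$
h_{n,L}+Lh_{n-1,L}+\dots+L^nh_{0,L}=O(1/L)\quad\mbox{uniformly on }\mathcal S .
$$
The restrictions to $\mathcal S$ of the polynomials of degree less than $n$ form a finite-dimensional space, which is closed under uniform limits. Let $L\to\infty$ and use (\ref{exp}). For each $n\ge1$ we obtain a polynomial $T_n$ of degree less than $n$ with
\begin{equation}\label{pow}
\sum_j\alpha_jz_j^n-\sum_j\tilde\alpha_j\tilde z_j^n=T_n(z,\tilde z)
\end{equation}
on $\mathcal S$. The identity extends to the Zariski closure $\mathcal V\subset\C^d\times\C^{\tilde d}$ of $\mathcal S$. This variety is irreducible, because $\mathcal S$ is an analytic image of a square.

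{\bf(3)} \emph{The variety $\mathcal V$ is the diagonal.} Two finitely supported measures on $\C$ with the same moments $\int z^n$, $n\ge1$, agree off the origin. It follows that $|\tilde z|\le C(1+|z|)$ on $\mathcal V$. Otherwise, dividing (\ref{pow}) by $|\tilde z|^n$ and passing to a limit would give $\tilde\xi\ne0$ with $\sum_j\tilde\alpha_j\tilde\xi_j^n=0$ for all $n\geq1$, which is impossible as $\tilde\alpha>0$. Thus the projection $(z,\tilde z)\mapsto z$ is proper on $\mathcal V$. Its image is Zariski dense by (D). Hence it is a finite branched covering of $\C^d$.

Fix $\xi\in\C^d$ with distinct nonzero coordinates. Consider any points $(R\xi,R\tilde\xi)\in\mathcal V$ with $R\to\infty$. The vectors $\tilde\xi$ are bounded, and by (\ref{pow}),
\begin{equation}\label{pow2}
\sum_j\tilde\alpha_j\tilde\xi_j^n=\sum_j\alpha_j\xi_j^n+O(1/R),\qquad n\ge1 .
\end{equation}
At any limit point, $\sum_j\tilde\alpha_j\delta_{\tilde\xi_j}$ therefore agrees off the origin with $\sum_j\alpha_j\delta_{\xi_j}$, which has $d$ atoms. So $\tilde d=d$, and after a relabelling $\tilde\alpha=\alpha$. Since the $\alpha_j$ are distinct, $\tilde\xi\to\xi$. The first $d$ power sums have a nonsingular Jacobian at $\xi$, of Vandermonde type, so (\ref{pow2}) improves this to $\tilde\xi=\xi+O(1/R)$. In other words, $\tilde z-z$ is bounded on the part of $\mathcal V$ above the ray through $\xi$.

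The elementary symmetric functions of the values of $\tilde z_j-z_j$ on the fibres of the covering are polynomials in $z$. They are bounded on almost every ray, hence constant. So $\tilde z_j-z_j$ takes finitely many values, and it is constant because $\mathcal V$ is irreducible. As $0\in\mathcal S$, the constant is zero. This proves $\tilde x=x$.

{\bf(4)} \emph{The interactions.} The leading terms of (\ref{exp}) for the two models now cancel, and
$$
Lf_L(\xi,\xi)=\Psi(\xi)-\tilde\Psi(\xi)+\ell_3(\xi)\log L+\ell_4(\xi)+o(1),\qquad\ell_3,\ell_4\in\mathcal L .
$$
Let $k_{n,L}$ be the homogeneous Taylor terms of the left side. By (\ref{van}),
$$
\sum_{i\le n}L^{-i}k_{i,L}=O(L^{-n-1}\log L)\quad\mbox{on }\{x(s)+t\one:s,t\in[-s_0,s_0]\}.
$$
By (D), the supremum over this set is a norm on the polynomials of degree at most $n$. So $k_{n,L}=O(L^{-1}\log L)$ for every $n$. It follows that $\ell_3=0$ and $\Psi-\tilde\Psi=-\ell_4$. The functions $1,\log(1+\xi_1),\dots,\log(1+\xi_d)$ are linearly independent over the rational functions. Comparing coefficients gives $\tilde\gamma=\gamma$ and $\tilde\rho=\rho$.\qed

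It remains to determine $b$. In the situation of Proposition~\ref{key}, the quantities $a,\gamma,\rho,m,\chi_1$ are common to the two models. Put $h=\tilde b-b$. Equations (\ref{inv}) and (\ref{first}) successively express the off-diagonal part of $\tilde H$, then $\tilde c$, $\tilde k$ and the diagonal of $\tilde H$, as affine functions of $h$. In particular $\tilde k=k+\la\alpha,h\ra/a_0$, and $h=0$ implies $\tilde M=M$. Substitute these expressions in (\ref{secx}) and (\ref{secchi}), and set
$$
\Phi_j(h)=4(\tilde m_j^*-m_j^*),\quad1\le j\le d,\qquad\Phi_0(h)=4(\tilde\chi_2-\chi_2).
$$
These are polynomials in $h$ of degree at most two that vanish at $h=0$. Their coefficients are polynomials in $\theta$, $1/a_0$ and $1/b$. Proposition~\ref{key} shows that $\Phi_0(h)=\dots=\Phi_d(h)=0$.

\pf{Proof of Theorem~\ref{two}}
For $d=1$ the hypotheses of Proposition~\ref{key} reduce to $b>0$. Here $a_0cb=\rho b^2$, so
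$$
\Phi_0(h)=h\big[(\rho+\alpha)(b+\tilde b)-\alpha(m-2\chi_1/a_0)\big].
$$
By (\ref{first}), and because the trace $k+H$ of $M$ is negative,
$$
m-2\chi_1/a_0=k+H+2b-2\alpha b/a_0<2b .
$$
The same quantity is less than $2\tilde b$, hence less than $b+\tilde b$. Since $\rho\ge0$, the bracket is positive. Thus $h=0$.\qed

\pf{Proof of Theorem~\ref{main}}
We first show that for generic $\theta$ the only complex zero of $\Phi=(\Phi_0,\dots,\Phi_d)$ is $h=0$. Consider the point $\theta^\circ$ given by
$$
a_0=d,\qquad\alpha=b=\one,\qquad c=0,\qquad k=-2,\qquad H=-{\rm Id}.
$$
It belongs to the linear space containing $\Theta_{d,E}$. At this point $\gamma=0$, $\rho=0$, $m=3\cdot\one$ and $\chi_1=3d$. With $S=\sum_jh_j$ we get
$$
\Phi_j=h_j(h_j-1)+3S/d,\qquad \Phi_0-\sum_{j\ge1}\Phi_j=3S .
$$
At a zero, $S=0$ and each $h_j\in\{0,1\}$, so $h=0$. Moreover $D\Phi(0)$ is injective, and the quadratic parts $h_j^2$ have no common nonzero root.

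The last property keeps the zeros of $\Phi$ bounded for complex $\theta$ near $\theta^\circ$, so they tend to $0$ as $\theta\to\theta^\circ$. Injectivity of $D\Phi(0)$ then shows that $0$ is the only zero for $\theta$ near $\theta^\circ$. The set of $\theta$ admitting a nonzero root is constructible, by Chevalley's theorem, and misses an open set. It therefore lies in a proper algebraic subset.

Together with Lemma~\ref{dense} and Proposition~\ref{key}, this proves the conclusion for almost every $\theta\in\Theta_{d,E}$. By Proposition~\ref{mom} and the Tarski--Seidenberg theorem, the set where the conclusion fails is semialgebraic. A semialgebraic null set is contained in the zero set of a nonzero polynomial.\qed

\pf{Proof of Proposition~\ref{joint}}
Put $q_j=\sigma_j^2/\sigma_0^2$. The joint stationary law of (\ref{sde}) has Laplace transform $e^{-G(q\lambda)}$. Apply Lemma~\ref{outer} with $r=1/(q\lambda)$. The coefficients of $\log\lambda_j$, of $\lambda_j^{-1}\log\lambda_i$ and of $\lambda_i^{-1}\log\lambda_i$ determine $a_j$, $M_{ji}/q_j$ for $j\ne i$, and $\sum_{j\ne i}a_jM_{ji}/q_i$.

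For a second model with the same law put $\nu=\tilde q/q$. Then $\tilde M_{ji}=\nu_jM_{ji}$ for $j\ne i$, and $\sum_ja_jM_{ji}(\nu_j-\nu_i)=0$ for each $i$. By irreducibility and the maximum principle, $\nu$ is constant, and $\nu_0=1$. The stationary mean $\bar X>0$ of the standard form is thus common to both models, and $M^{\rm T}\bar X=-a$ determines the diagonal of $M$. So the models have the same $a$, $M$ and $q$.\qed

\subsection{The estimators}

\pf{Proof of Theorem~\ref{est}}
Let $p=(d+1)(d+2)$. By Theorem~\ref{main} and Proposition~\ref{mom}, a generic $\theta$ is an interior point of $\Theta_d^*$ and is the only point of its fibre under $\mu$. By the constant rank theorem, the rational matrix $J$ has rank $p$ generically.

We use two facts on semialgebraic sets (Bochnak et al., 1998, Section~2.8): semialgebraic maps do not increase dimension, and $\dim(\overline K\setminus K)<\dim K$ for nonempty $K$. Apply them to
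$$
K=\{(\vartheta/\sqrt{1+\|\vartheta\|^2},\ \mu(\vartheta)):\vartheta\in\Theta_d^*\}.
$$
The projection of $\overline K\setminus K$ to $\R^N$ has dimension less than $p$. So do the closures of $\mu(\Theta^*_{d'})$ for $d'<d$. Since $\mu$ is generically injective, $\mu(\theta)$ avoids all these sets for generic $\theta$. Consequently $\mu(\theta)$ is at positive distance from the smaller models, and $\mu(\vartheta_n)\to\mu(\theta)$ with $\vartheta_n\in\Theta_d^*$ implies $\vartheta_n\to\theta$.

The generator of $X$ acts triangularly on polynomials. Modulo constants, its eigenvalues are sums of eigenvalues of $M$. Hence, for a polynomial $f$ and $q<\infty$, the conditional expectation $\mathbf E[f(X(t))\mid X(0)]$ converges to its mean exponentially fast in $L^q$. Therefore any centred polynomial in finitely many consecutive observations is the sum of a stationary ergodic martingale difference and a coboundary, both in every $L^q$ (Gordin, 1969). The martingale central limit theorem gives $\sqrt n(\hat\mu_n-\mu(\theta))\to\mathcal N(0,\Omega)$ in law. Burkholder's inequality gives $\mathbf E\|\hat\mu_n-\mu(\theta)\|^8=O(n^{-4})$. Both statements also hold for independent data. By the Borel--Cantelli lemma, $\|\hat\mu_n-\mu(\theta)\|=o(n^{-1/3})$ almost surely.

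It follows that eventually $\hat d_n=d$. Moreover all near-minimizers tend to the interior point $\theta$, so a minimizer eventually exists and $\hat\theta_n\to\theta$. Expanding the normal equations gives
$$
\hat\theta_n-\theta=(J^{\rm T}J)^{-1}J^{\rm T}(\hat\mu_n-\mu(\theta))+o_P(n^{-1/2}).
$$
This proves the theorem.\qed

\pf{Proof of Corollary~\ref{time}}
The data have autocovariances $C_\theta(l\tau_0)$, where $\tau_0=\sigma_0^2\Delta/2$. We have $C_\theta(t)=\la e^{tM}e_0,\Xi e_0\ra$, where
$$
\Xi=2\int_0^\infty e^{tM^{\rm T}}{\rm diag}(\bar X)\,e^{tM}\,dt
$$
is the stationary covariance matrix. Generically $M$ is irreducible. By the Perron--Frobenius theorem, $C_\theta(t)\sim\beta e^{\lambda t}$ and $C_\theta'(t)\sim\beta\lambda e^{\lambda t}$ for some $\beta>0>\lambda$.

For $\tau\in[0,\infty]$, the sequence $C_\theta(l\tau)-C_\theta(l\tau_0)$, $l\geq1$, obeys a linear recurrence of order $2d+2$. If its first $2d+2$ terms vanish, then all do, and the decay rates force $\tau=\tau_0$. For the same reason $C_\theta'(l\tau_0)\ne0$ for some $1\le l\le d+1$. So the limiting criterion has a unique and nondegenerate minimum on $[0,\infty]$, at $\tau_0$. Since $C_{\hat\theta_n}\to C_\theta$ uniformly, $\hat\tau_n\to\tau_0$ almost surely. The martingale decomposition above applies jointly to the sample moments and autocovariances, and expansion of the normal equation for $\hat\tau_n$ gives joint asymptotic normality.\qed

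\section*{References}
\begingroup\small\parindent=0pt\parskip=2pt

Baldassarri, S., Mandjes, M. and Wang, J. (2026). Parameter inference for partially observed branching processes. arXiv:2607.08157.

Barczy, M., K\"ormendi, K. and Pap, G. (2015). Statistical inference for 2-type doubly symmetric critical irreducible continuous state and continuous time branching processes with immigration. \textit{J. Multivariate Anal.} 139.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). \textit{Real Algebraic Geometry}. Springer.

Browning, A.P., Chappell, M.J., Rahkooy, H., Loman, T.E. and Baker, R.E. (2025). Exact identifiability analysis for a class of partially observed near-linear stochastic differential equation models. arXiv:2503.19241.

Collin-Dufresne, P., Goldstein, R.S. and Jones, C.S. (2008). Identification of maximal affine term structure models. \textit{J. Finance} 63, 743--795.

Cox, J.C., Ingersoll, J.E. and Ross, S.A. (1985). A theory of the term structure of interest rates. \textit{Econometrica} 53, 385--407.

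Dettling, P., Homs, R., Am\'endola, C., Drton, M. and Hansen, N.R. (2023). Identifiability in continuous Lyapunov models. \textit{SIAM J. Matrix Anal. Appl.} 44.

Gordin, M.I. (1969). The central limit theorem for stationary processes. \textit{Soviet Math. Dokl.} 10, 1174--1176.

Hille, E. (1976). \textit{Ordinary Differential Equations in the Complex Domain}. Wiley.

Ilyashenko, Yu.S. (1991). \textit{Finiteness Theorems for Limit Cycles}. Amer. Math. Soc.

Jin, P., Kremer, J. and R\"udiger, B. (2020). Existence of limiting distribution for affine processes. \textit{J. Math. Anal. Appl.} 486.

Ji\v{r}ina, M. (1958). Stochastic branching processes with continuous state space. \textit{Czechoslovak Math. J.} 8, 292--313.

Kawazu, K. and Watanabe, S. (1971). Branching processes with immigration and related limit theorems. \textit{Theory Probab. Appl.} 16, 36--54.

Li, Z. and Ma, C. (2015). Asymptotic properties of estimators in a stable Cox--Ingersoll--Ross model. \textit{Stochastic Process. Appl.} 125, 3196--3233.

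Overbeck, L. and Ryd\'en, T. (1997). Estimation in the Cox--Ingersoll--Ross model. \textit{Econometric Theory} 13, 430--461.

Recke, C.O. and Hansen, N.R. (2026). Identifiability and estimation in continuous Lyapunov models. arXiv:2603.17142.

Schwank, R. and Drton, M. (2026). Non-parametric recovery of causal diffusion mechanisms from steady-state observations. arXiv:2606.30467.

Watanabe, S. (1969). On two dimensional Markov processes with branching property. \textit{Trans. Amer. Math. Soc.} 136, 447--466.

Xu, W. (2013). Parameter estimation in two-type continuous-state branching processes with immigration. arXiv:1303.5908.

\endgroup
\end{document}
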